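# Evolutionary Dynamics in Finite-state Mean Field Games: Instability of Strict Equilibria under Nonseparable Excess Payoff Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single class of players who have individual Markov states and occasionally revise their policies. Pedroso, Agazzi, Heemels, and Salazar proved that a strict mixed stationary Nash equilibrium (MSNE) is asymptotically stable under separable excess payoff protocols. For concave potential games and arbitrary excess payoff protocols, they proved that the long-run distance to equilibrium vanishes as revisions become slow. We show that separability cannot be dropped from the first result and that no rate can be added to the second. Under an explicit nondegeneracy condition, which requires at least four policies, a strict MSNE is unstable at every time-scale ratio under some excess payoff protocol arbitrarily $C^1$-close to the Brown–von Neumann–Nash protocol. This occurs in a two-state congestion game with a strictly dominant policy. In that game, a suitable protocol makes the long-run distance vanish as slowly as one prescribes. We also determine the critical order of protocol efficiency that restores stability. Finally, for each number of policies $n\ge4$, we construct one protocol under which no such nondegenerate strict MSNE is asymptotically stable.

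## I. Introduction

Pedroso, Agazzi, Heemels, and Salazar [1], [2] introduced an evolutionary model of dynamic games in which each player controls a Markov chain and revises a deterministic policy. For one class of players and an excess payoff protocol $\tau$, their master equation is

$$
\dot\mu_u=\frac1\epsilon Q^u\mu_u+\tau_u(\hat F(\mu))\sum_{u'}\mu_{u'}-\mu_u\sum_{u'}\tau_{u'}(\hat F(\mu)). \tag{1}
$$

Here $\mu_u$ lists the mass using policy $u$ in each state, $Q^u$ is the generator of that policy, $\hat F$ is the excess payoff, and $\epsilon$ is the ratio of the revision rate to the state transition rate.

Two results of [2] apply to (1). By [2, Theorem 2], a strict MSNE is locally asymptotically stable if $\tau$ is *separable*. By [2, Theorem 4 and Corollary 4], if the steady-state game has a concave potential, then for *any* $\tau$ trajectories eventually stay within any prescribed distance of the set of MSNE, provided that $\epsilon$ is small enough.

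> Suppose that a congestion game has a strictly dominant policy and that revisions are very slow. One would expect separability to be irrelevant and the residual distance to be zero. We show that both expectations can fail.

The analysis has three parts. First, we destabilize nondegenerate strict MSNE and determine how efficient a protocol must be to prevent this. Second, we give a protocol that destroys asymptotic stability without being tailored to the game. Third, we prove that the two time-scale bound of [2] admits no rate. We then apply the results to a route choice game.

The closest earlier result is due to Sandholm [5]. He showed that a strict equilibrium of a static game is locally stable if the correlation between growth rates and payoffs is positive and *bounded away from zero* near it. Our results show that this qualification cannot be dropped. Hofbauer and Sandholm used a nonseparable excess payoff protocol to produce cycles around a *mixed* equilibrium of a stable game [6], and they showed that dominated strategies can survive [7]. Strict equilibria can be unstable under payoff sampling dynamics [8], but those dynamics violate positive correlation. We know of no earlier example of an unstable strict equilibrium under an excess payoff protocol.

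Our construction climbs along loops tangent to a nonintegrable plane field, an idea that goes back to Carathéodory [9]. In a static potential game the relevant field is integrable. In the model of [1], [2], however, a player who changes policy keeps the state reached under the old policy. We show that this lag can break integrability for every $\epsilon>0$.

### A. Preliminaries

The state and action sets are finite, and the deterministic policies are labeled $0,\dots,n-1$. The population has unit mass, and $X$ is the simplex of state-policy distributions $\mu$.

As in [1], each policy has a unique recurrent class. Hence $Q^u$ has a unique stationary distribution $\eta^u$ and is Hurwitz on the space of vectors with zero sum. Let $\Theta^u$ be the inverse of $-Q^u$ on that space.

The linear map $P^u$ sends a state distribution to the state-action distribution induced by $u$, and $\pi^u:=P^u\eta^u$. The vector $r$ of single-stage rewards is a $C^1$ function of the state-action distribution and does not depend on $\epsilon$. Policy masses, average payoffs, and excess payoffs are

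$$
x_u=\mathbf 1^\top\mu_u,\qquad F_u(\mu)=(\pi^u)^\top r\Big(\sum_{u'}P^{u'}\mu_{u'}\Big),\qquad \hat F=F-(x^\top F)\mathbf 1 .
$$

The *steady-state game* $\mathcal F(x)$ is $F$ evaluated at $\mu_u=x_u\eta^u$. It is a *potential game* if $\mathcal F=\nabla U$ for some $U$.

A *strict MSNE* $\mu^\star$ places all mass on one policy, which we label $0$. It satisfies $\mu^\star_0=\eta^0$ and

$$
\gamma_j:=F_0(\mu^\star)-F_j(\mu^\star)>0\qquad\forall j\ne0 .
$$

We write $p^\star:=\hat F(\mu^\star)=(0,-\gamma_1,\dots,-\gamma_{n-1})$.

An *excess payoff protocol* [3], [4] is a Lipschitz map $\tau:\mathbb R^n\to\mathbb R^n_{\ge0}$ with $\tau(p)^\top p>0$ whenever $\max_up_u>0$. It is *separable* if each $\tau_u$ depends only on $p_u$. Its total rate is $T(p):=\mathbf 1^\top\tau(p)$.

The Brown–von Neumann–Nash (BNN) protocol is $\tau(p)=[p]_+$. We call $\tau$ *$\delta_0$-close to BNN* if $\tau(p)-[p]_+$ is $C^1$ on $\mathbb R^n$ and both this difference and its Jacobian have norm at most $\delta_0$ everywhere.

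Multiplying $\tau$ by a positive constant only rescales time and $\epsilon$. Normalizing switch rates by the rate of the revision clock therefore does not affect our conclusions. Stability notions are the standard ones [10], relative to $X$.

## II. Strict MSNE

Fix a strict MSNE and three other policies, labeled $1,2,3$. Define

$$
H:=-Dr(\pi^0),\qquad d_j:=\frac{\pi^j-\pi^0}{\gamma_j},\qquad f_j:=\frac{\eta^j-\eta^0}{\gamma_j},
$$

and the $3\times3$ matrices

$$
A_{ij}:=d_i^\top Hd_j,\qquad N_{ij}:=d_i^\top H\,(P^0\Theta^0-P^j\Theta^j)f_j . \tag{2}
$$

The matrix $A$ describes how payoff gaps respond to deviating players in steady state. The matrix $N$ describes how they respond to the lag in the players' states. The *curl* of a $3\times3$ matrix $M$ is

$$
\kappa(M):=M_{12}-M_{21}+M_{23}-M_{32}+M_{31}-M_{13}.
$$

**Definition 1.** A strict MSNE is *twisted* if the policies $1,2,3$ can be chosen so that $A$ is injective on the plane $\{y\in\mathbb R^3:\mathbf 1^\top y=0\}$ and one of the following holds:

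- *order $k=1$:* $\kappa(A)\neq0$;
- *order $k=2$:* $\mathcal F$ is a potential game and $\kappa(N)\ne0$. △

If $\pi^0,\dots,\pi^3$ are affinely independent, then $H\mapsto A$ is onto. For given gaps, the MSNE is then twisted of order 1 for all $H$ outside a proper algebraic set. In a potential game $A$ is symmetric, so only order 2 can occur. Section V gives a family of congestion games in which order 2 is generic.

To quantify the behavior of a protocol, define its *efficiency*

$$
e(p):=\frac{\tau(p)^\top p}{T(p)\max_up_u}\in(0,1]\qquad\text{for }\max_up_u>0 .
$$

This is the expected excess payoff of the selected policy, as a fraction of the best available one.

**Theorem 1.** *Let $\mu^\star$ be a strict MSNE that is twisted of order $k$. Let $\alpha:(0,1]\to(0,1)$ be $C^1$, with $h\alpha'(h)$ bounded and $\alpha(h)=o(h^k)$ as $h\to0$. For every $\delta_0>0$ there is an excess payoff protocol, $\delta_0$-close to BNN, such that:*

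1. *$T(p)\le2p_0$ and $e(p)\ge\alpha(p_0)/2$ for all $p$ near $p^\star$ with $p_0>0$;*
2. *for every $\epsilon>0$, $\mu^\star$ is not Lyapunov stable under (1).*

*Proof.* See Appendix C. ∎

The protocol circulates a small mass among three inferior policies while the total payoff gain from revisions is kept barely positive. Since the payoff gaps change along the circuit, each turn ends with more mass on the inferior policies than it began with. The next result shows that the exponent $k$ is optimal.

**Theorem 2.** *Let $\mu^\star$ be any strict MSNE and $\tau$ an excess payoff protocol. Suppose that one of the following holds as $p\to p^\star$ with $p_0>0$:*

1. *$e(p)/p_0\to\infty$;*
2. *$\mathcal F$ is a potential game, $T(p)=O(p_0)$, and $e(p)/p_0^2\to\infty$.*

*Then $\mu^\star$ is locally asymptotically stable under (1) for every $\epsilon>0$.*

*Proof.* See Appendix D. ∎

Separable protocols are sign preserving [3, Exercise 5.5.6], so they have $e=1$ near $p^\star$. For a single class, Theorem 2 therefore contains the excess payoff case of [2, Theorem 2].

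> At a strict MSNE that is twisted of order $k$, consider protocols with $T(p)=O(p_0)$. A local bound $e(p)\ge p_0^{\,s}$ guarantees stability if $s<k$. If $s>k$, it does not guarantee stability at any time-scale ratio.

## III. A Game-independent Protocol

The protocol of Theorem 1 depends on the game. If we ask only for the failure of asymptotic stability, this dependence can be removed.

**Theorem 3.** *For every $n\ge4$ and $\delta_0>0$ there is an excess payoff protocol, $\delta_0$-close to BNN, with the following property. In every game with $n$ policies and for every $\epsilon>0$, each neighborhood of each twisted strict MSNE $\mu^\star$ contains a nonempty compact positively invariant set that does not contain $\mu^\star$. In particular, no twisted strict MSNE is asymptotically stable.*

*Proof.* See Appendix E. ∎

With a single state, (1) is the classical excess payoff dynamic $\dot x=\tau(\hat F)-T(\hat F)x$. It satisfies positive correlation and Nash stationarity [3, Theorem 5.5.2].

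**Corollary 1.** *Let $n\geq 4$. Under the protocol of Theorem 3, for Lebesgue-almost every $M\in\mathbb R^{n\times n}$, no strict Nash equilibrium of the static game $F(x)=Mx$ is asymptotically stable.*

*Proof.* Here $\gamma_j=M_{00}-M_{j0}$ and

$$
A_{ij}=-\frac{M_{ij}-M_{i0}-M_{0j}+M_{00}}{\gamma_i\gamma_j}.
$$

For each labeling of the strategies, $\det A$ and $\kappa(A)$ are thus nonzero rational functions of $M$. Outside a null set, every strict equilibrium is twisted of order 1. ∎

## IV. Two Time-scale Ultimate Bound

By [2, Corollary 4], in a concave potential game the ultimate distance to the set of MSNE tends to zero with $\epsilon$. We now show that it can do so arbitrarily slowly, even when the game is fixed.

**Theorem 4.** *Let $\mu^\star$ be a strict MSNE that is twisted of order 2. Let $b:(0,1]\to(0,\infty)$ be any function with $b(\epsilon)\to0$ as $\epsilon\to0$. For every $\delta_0>0$ there are an excess payoff protocol that is $\delta_0$-close to BNN, a set $\mathcal C\subset X$ with $\mu^\star$ in its closure, and $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $\mu(0)\in\mathcal C$,*

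$$
\|\mu(t)-\mu^\star\|_1\ge b(\epsilon)\qquad\text{for all sufficiently large }t .
$$

*If $n=4$, then $\mathcal C$ has nonempty interior in $X$.*

*Proof.* See Appendix F. ∎

Neither the protocol nor the initial conditions depend on $\epsilon$. If the potential is concave, then $\mu^\star$ is the only MSNE, because the set of MSNE is convex and a strict MSNE is isolated. The theorem then bounds from below the same distance that [2, Corollary 4] bounds from above.

> Knowing such a game exactly, and knowing that the protocol is close to BNN, gives a designer no rate at which the long-run error vanishes as revisions slow down.

## V. Route Choice Game: Instability

### A. Model

Consider the following congestion game on $n\ge4$ parallel routes.

- *States:* A player is active or idle.
- *Actions:* An active player selects a route $u\in\{0,\dots,n-1\}$. An idle player has one action. Policies therefore correspond to routes.
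- *State transitions:* After using route $u$, a player becomes idle with probability $q_u\in(0,1]$ and otherwise stays active. An idle player becomes active at the next transition.
- *Single-stage reward:* Route $u$ pays $\bar r_u$ minus the mass of active players on it. Idling pays zero.

Let $\theta_u:=1/(1+q_u)$. Then $\eta^u=(\theta_u,1-\theta_u)$, the map $\Theta^u$ is multiplication by $\theta_u$, and $\mathcal F_u(x)=\theta_u(\bar r_u-\theta_ux_u)$. The steady-state game has the strictly concave potential

$$
U(x)=\sum_u\big(\theta_u\bar r_ux_u-\tfrac12\theta_u^2x_u^2\big).
$$

Its equilibrium is thus globally asymptotically stable in the reduced model of [2], under every excess payoff protocol.

### B. Instability of MSNE

**Proposition 1.** *A strict MSNE on route $0$ is twisted of order 2 if and only if the points $(q_j,\bar r_j)$, $j\ne0$, are not collinear.*

*Proof.* The matrix $H$ is the identity on the route coordinates and zero on the idle coordinate. Writing $\delta_{ij}$ for the Kronecker symbol, (2) gives

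$$
A_{ij}=\frac{\theta_0^2+\theta_j^2\delta_{ij}}{\gamma_i\gamma_j},\qquad N_{ij}=(\theta_0-\theta_j)A_{ij}.
$$

Thus $A$ is positive definite, and

$$
\kappa(N)=\frac{\theta_0^2}{\gamma_1\gamma_2\gamma_3}\big[\gamma_1(\theta_2-\theta_3)+\gamma_2(\theta_3-\theta_1)+\gamma_3(\theta_1-\theta_2)\big].
$$

The bracket is the determinant with rows $(\gamma_j,\theta_j,1)$, where $\gamma_j=F_0(\mu^\star)-\theta_j\bar r_j$. Dividing row $j$ by $\theta_j$ and applying column operations shows that it vanishes exactly when the determinant with rows $(\bar r_j,1,q_j)$ does. ∎

**Example 1.** Take $n=4$, $q=(1,1,1,\tfrac12)$, and $\bar r=(\tfrac52,1,0,0)$. At every $\mu\in X$ we have $F_0\ge\frac34$, $F_1\le\frac12$, and $F_2,F_3\le0$. Route $0$ is therefore strictly dominant, also away from steady state.

The unique MSNE has $\gamma=(\frac12,1,1)$ and $\kappa(N)=1/24$. By Theorem 1, an arbitrarily small perturbation of BNN makes it unstable for every $\epsilon>0$. By Theorem 4, the residual distance can vanish arbitrarily slowly. △

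## VI. Conclusion

We have established limits to two stability guarantees of [2]. First, strictness does not imply stability under general excess payoff protocols, even in a congestion game with a dominant policy. The critical efficiency exponent is one in general games, and two in potential games when the total switch rate is $O(p_0)$. Second, for each $n\geq4$, one protocol prevents asymptotic stability of all twisted strict MSNE. Third, the two time-scale bound for concave potential games admits no rate. The destabilizing protocols are constructed for this purpose, and we do not claim that they describe observed behavior. They show that a design guarantee needs an assumption beyond the excess payoff axioms, such as the one in Theorem 2.

## Appendix

### A. Coordinates near a Strict MSNE

Define $z_u:=\mu_u-x_u\eta^u$ and, for $j\ne0$,

$$
Y_j:=\gamma_jx_j,\qquad G_j:=\frac{F_0-F_j}{\gamma_j},\qquad \ell:=\mathbf 1^\top Y,\qquad h:=\hat F_0 .
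$$

The pair $(Y,z)$ is an affine coordinate system on $X$ with origin $\mu^\star$. We have

$$
h=G^\top Y,\qquad \hat F_j=h-\gamma_jG_j,\qquad G=\mathbf 1+O(\ell+\|z\|). \tag{3}
$$

With $\tau$ and $T$ evaluated at $\hat F$, equation (1) gives $\dot x=\tau-Tx$. Hence

$$
\dot Y_j=\gamma_j\tau_j-TY_j, \tag{4}
$$

$$
\dot z_u=\frac1\epsilon Q^uz_u+\tau_u\sum_{u'}\big(x_{u'}(\eta^{u'}-\eta^u)+z_{u'}\big)-Tz_u . \tag{5}
$$

Since $F^\top\dot x=\tau^\top\hat F$ and $\mathbf 1^\top\dot x=0$, we also have the exact identity

$$
G^\top\dot Y=-\tau^\top\hat F. \tag{6}
$$

For $k=1$, set $V:=\ell$ and $\Delta:=G-\mathbf 1$. For $k=2$, where a potential exists, set $V:=U(x^\star)-U(x)$ and $\Delta:=G(Y,z)-G(Y,0)$, with $x^\star=(1,0,\dots,0)$. In both cases $\nabla_YV=G-\Delta$, so

$$
V=\ell+O(\ell^2),\qquad \dot V=-\tau^\top\hat F-\Delta^\top\dot Y. \tag{7}
$$

Each $z_u$ has zero sum, and $Q:=\operatorname{diag}(Q^u)$ is Hurwitz on the space of such $z$. We equip that space with an inner product for which $\langle z,Qz\rangle\le-2a\|z\|^2$, where $a>0$. Let $D^+$ denote the right derivative in time. Every $C^1$ curve $\zeta$ in this space satisfies

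$$
D^+\|\zeta\|\le-\frac{2a}\epsilon\|\zeta\|+\Big\|\dot\zeta-\frac1\epsilon Q\zeta\Big\|. \tag{8}
$$

### B. A Steering Lemma

Let $\mu^\star$ be twisted of order $k$. Exchanging the labels $1$ and $2$ reverses the curl, so we may assume that the relevant curl is positive. Define

$$
E:=\frac1{20}\begin{bmatrix}1&0\\0&1\\-1&-1\end{bmatrix},\qquad w(\xi):=\tfrac13\mathbf 1+E\xi,\qquad v(\xi):=\begin{bmatrix}-\xi_2\\ \xi_1\end{bmatrix}+(1-\|\xi\|^2)\xi .
$$

Then $\mathbf 1^\top w=1$, $w(\xi)>0$ for $\|\xi\|\le4$, and $\|v(\xi)\|\le27$ for $\|\xi\|\le3$.

Let $X_0$ be the face of $X$ on which $\mu_u=0$ for all $u\ge4$. On $X_0$ we retain only the components $1,2,3$ of $Y$, $G$, and $\Delta$. For $\ell>0$, define $\xi\in\mathbb R^2$ by $Y=\ell\,w(\xi)$. We work in the sets

$$
\mathcal C(\lambda):=\big\{\mu\in X_0:\ 0<\ell\le\lambda,\ \ \tfrac12\le\|\xi\|\le2,\ \ \|z\|\le\ell^{3/2}\big\}.
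$$

We call the constraints on $\xi$ and $z$ the *side constraints*. The points with $z=0$, $\|\xi\|=1$, and small $\ell>0$ belong to $\mathcal C(\lambda)$ and accumulate at $\mu^\star$.

Given $\nu\in(0,1/27]$, $\alpha\in(0,1)$, $\|\hat\xi\|\le3$, and $p$ with $p_0>0>p_1,p_2,p_3$, define

$$
\Gamma_j(p,\hat\xi,\alpha):=(1-\alpha)\frac{p_0^2}{|p_j|}\,w_j\big(\hat\xi+\nu v(\hat\xi)\big),\qquad j=1,2,3,
$$

and $\Gamma_u:=0$ for all other $u$. Then $\Gamma\ge0$ and $\Gamma^\top p=-(1-\alpha)p_0^2$. Therefore

$$
\big([p]_++\chi\Gamma\big)^\top p\ge\alpha p_0^2>0\qquad\forall\chi\in[0,1]. \tag{9}
$$

We say that $\mu\in\mathcal C(\lambda)$ is *$\delta$-steered with loss $\alpha$* if:

- $\tau_u\circ\hat F$ vanishes near $\mu$ for all $u\ge4$;
- at $\mu$, we have $\tau(\hat F)=[\hat F]_++\Gamma(\hat F,\hat\xi,\alpha)$ for some $\hat\xi$ with $\|\hat\xi-\xi\|\le\delta$, and $0<\alpha\le\delta$.

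**Lemma 1.** *There is $\Lambda^\star\in\mathbb R^{2\times n}$ such that, uniformly on $\mathcal C(\lambda)$ as $\lambda\to0$,*

$$
\Lambda^\star(\hat F-p^\star)/h-\xi\to0. \tag{10}
$$

*There is also a rational $\nu\in(0,1/27]$ with the following property. For each $\bar\epsilon>0$ there are $\delta\in(0,\frac14)$ and $c,C,\lambda_0>0$ such that, for each $\epsilon\le\bar\epsilon$, some continuous function $W$ on $X_0\cap\{\ell>0\}$ satisfies*

$$
|W-\ell|+|h-\ell|\le C\ell^2\le\ell/2\qquad\text{on }\mathcal C(\lambda_0). \tag{11}
$$

*Moreover, at each point of $\mathcal C(\lambda_0)$ that is $\delta$-steered with loss $\alpha$, the trajectory locally remains in $X_0$, moves strictly inward across every active side constraint, and satisfies*

$$
D^+W\ge c\,\epsilon^{k-1}\ell^{k+2}-\alpha h^2,\qquad |\dot\ell+\alpha h^2|\le C\ell^3. \tag{12}
$$

*Proof.* All estimates are uniform in $\epsilon\le\bar\epsilon$ and in the point considered, and $o(1)$ refers to $\ell\to0$. We write $\omega$ for any quantity of norm $O(\delta)+o(1)$, with implied constants independent of $\delta$. The parameter $\nu$ is fixed in Steps 3 and 4 using only the game. We then choose $\delta$, and finally $\lambda_0$.

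*Step 1: Recovering $\xi$ from payoffs.* On $X_0$, the state-action distribution is $\pi^0+\sum_jd_jY_j+\sum_uP^uz_u$, and $G_i=-d_i^\top r$. Hence

$$
G=\mathbf 1+AY+Lz+o(\ell+\|z\|),\qquad (Lz)_i:=d_i^\top H\sum_uP^uz_u .
$$

By (3), on $\mathcal C(\lambda)$ we have $h=\ell+O(\ell^2)$ and

$$
\hat F_0-p_0^\star=\mathbf 1^\top Y+o(\ell),\qquad \hat F_j-p_j^\star=\mathbf 1^\top Y-\gamma_j(AY)_j+o(\ell),\quad j=1,2,3 .
$$

The linear map of $Y$ on the right is injective by Definition 1. Compose a left inverse with the linear map $Y\mapsto\ell\xi$. This gives $\Lambda^\star$ with $\Lambda^\star(\hat F-p^\star)=\ell\xi+o(\ell)$, which proves (10).

*Step 2: Motion at a steered point.* For $u\ge4$, the component $\mu_u$ locally obeys a homogeneous linear equation, so it remains zero. For small $\ell$, all $\hat F_u$ with $u\neq0$ are negative. Thus $\tau^\top\hat F=\alpha h^2$ exactly. Writing $\sigma(\xi):=w(\xi)+\nu Ev(\xi)$, we also have

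$$
\tau_0=h,\qquad \tau_j=\ell^2(\sigma_j+\omega)/\gamma_j,\qquad T=\ell+O(\ell^2).
$$

Equation (4), together with $\mathbf 1^\top E=0$ and $\ell E\dot\xi=\dot Y-\dot\ell w$, gives

$$
\dot Y=\ell^2(\nu Ev+\omega),\qquad \dot\ell=\ell^2\omega,\qquad \dot\xi=\ell(\nu v+\omega). \tag{13}
$$

The quantity $\xi^\top v=(1-\|\xi\|^2)\|\xi\|^2$ is positive at $\|\xi\|=\frac12$ and negative at $\|\xi\|=2$. So the motion is strictly inward at both constraints when $\delta$ and $\lambda_0$ are small.

Similarly, (5) gives

$$
\dot z=\frac1\epsilon Qz+\ell^2\big(S(\xi)+\omega\big),\qquad S_0:=\sum_{j=1}^3w_jf_j,\quad S_j:=-\sigma_jf_j, \tag{14}
$$

with $S_u:=0$ for $u\ge4$. Where $\|z\|=\ell^{3/2}$, inequality (8) yields

$$
D^+\big(\|z\|-\ell^{3/2}\big)\le-2a\ell^{3/2}/\bar\epsilon+O(\ell^2)<0 .
$$

By (6), $\dot\ell=-\alpha h^2-(G-\mathbf 1)^\top\dot Y$. This proves the second estimate in (12).

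*Step 3: Order 1.* For a $3\times3$ matrix $M$, the antisymmetric part of $E^\top ME$ has upper right entry $\kappa(M)/800$. Consequently,

$$
(Ev)^\top Mw=\nabla\varphi_M^\top v-\frac{\kappa(M)}{800}\|\xi\|^2, \tag{15}
$$

where $\varphi_M(\xi):=\frac13\xi^\top E^\top M\mathbf 1+\frac12\xi^\top E^\top ME\xi$.

For $k=1$, take $\nu=1/27$ and $W:=V+\ell^2\varphi_A(\xi)$. Here $\Delta=\ell(Aw+o(1))$. Equations (7), (13), and (15) give

$$
\dot W=-\alpha h^2+\ell^3\Big(\frac{\nu\kappa(A)}{800}\|\xi\|^2+\omega\Big).
$$

Since $\|\xi\|\ge\frac12$, the first estimate in (12) follows.

*Step 4: Order 2.* We subtract the first-order quasi-steady state of $z$, as is usual in singular perturbation theory [10, Chap. 11]. Let $Z_u(\xi):=\Theta^uS_u(\xi)$ and $\zeta:=z-\epsilon\ell^2Z(\xi)$. By (13), the time derivative of $\ell^2Z$ is $O(\ell^3)$. Hence (8) and (14) give

$$
D^+\|\zeta\|\le-2a\|\zeta\|/\epsilon+\ell^2|\omega|. \tag{16}
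$$

By (2) and (14),

$$
LZ=Nw+\nu\tilde NEv,\qquad \tilde N_{ij}:=-d_i^\top HP^j\Theta^jf_j .
$$

Since $G$ is $C^1$, we have $\Delta=Lz+o(1)\|z\|=\epsilon\ell^2(LZ+o(1))+O(\|\zeta\|)$. Equations (7), (13), and (15) now give a constant $C_1>0$ such that

$$
\frac{d}{dt}\big(V+\epsilon\ell^3\varphi_N\big)\ge-\alpha h^2-C_1\ell^2\|\zeta\|+\epsilon\ell^4\Big(\frac{\nu\kappa(N)}{800}\|\xi\|^2-\nu^2(Ev)^\top\tilde NEv+\omega\Big).
$$

Choose a rational $\nu$ so small that the first two terms in parentheses sum to at least $\nu\kappa(N)/6400$ on $\frac12\le\|\xi\|\le2$. Set

$$
W:=V+\epsilon\ell^3\varphi_N(\xi)-\frac{C_1}{a}\,\epsilon\ell^2\|\zeta\| .
$$

By (13) and (16), the right derivative of the last term, including its minus sign, is at least

$$
\big(2C_1-O(\ell)\big)\ell^2\|\zeta\|-\epsilon\ell^4|\omega| .
$$

This absorbs $-C_1\ell^2\|\zeta\|$ and proves the first estimate in (12).

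In both cases $W=\ell+O(\ell^2)$, so (11) holds for small $\lambda_0$. ∎

The lemma has the following consequence. While a trajectory is at steered points, it cannot exit through a side constraint. It also cannot reach $\ell=0$ in finite time, because $\dot\ell=O(\ell^2)$.

For the constructions, fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac1{16}]$ and $1$ on $[\frac18,\infty)$. Let $\psi(\xi):=\beta(3-\|\xi\|)$. A product is read as zero wherever one of its cutoff factors vanishes.

### C. Proof of Theorem 1

Take $\Lambda^\star$ and $\nu$ from Lemma 1, and let $0<\varrho<\min\{1,\min_j\gamma_j/2\}$. Set $\tau(p):=[p]_+$ for $p_0\le0$. For $p_0>0$, set

$$
\tau(p):=[p]_++\beta\Big(1-\frac{\|p-p^\star\|}{\varrho}\Big)\psi(\hat\xi)\,\Gamma\big(p,\hat\xi,\alpha(p_0)\big),\qquad \hat\xi:=\frac{\Lambda^\star(p-p^\star)}{p_0}. \tag{17}
$$

Where the added term is nonzero, we have $p_0\le\varrho$, $p_j\le-\gamma_j/2$, and $\|\hat\xi\|\le3$. That term is therefore $p_0^2$ times a bounded function with gradient $O(1/p_0)$. The constants are independent of $\varrho$ and depend on $\alpha$ only through a bound on $h|\alpha'(h)|$.

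It follows that the added term is $C^1$ across $p_0=0$ and has $C^1$ norm $O(\varrho)$. By (9), $\tau$ is an excess payoff protocol, and it is $\delta_0$-close to BNN for small $\varrho$. Near $p^\star$ we have $T=p_0+O(p_0^2)$ for $p_0>0$, so (9) also gives statement 1.

Now fix $\epsilon>0$ and apply Lemma 1 with $\bar\epsilon=\epsilon$. By (10), for small $\lambda$ both cutoffs equal one on $\mathcal C(\lambda)$, and every point of $\mathcal C(\lambda)$ is $\delta$-steered with loss $\alpha(h)$. Since $\alpha(h)=o(h^k)$, after reducing $\lambda$ we obtain from (11) and (12) a constant $c'>0$ with

$$
D^+W\ge c'W^{k+2}>0\qquad\text{on }\mathcal C(\lambda).
$$

As $W$ is bounded on $\mathcal C(\lambda)$, every trajectory starting there must leave. It can do so only through $\ell=\lambda$. Since $\mathcal C(\lambda)$ accumulates at $\mu^\star$, statement 2 follows. ∎

### D. Proof of Theorem 2

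Let $k=1$ in case 1 and $k=2$ in case 2. We use the coordinates of Appendix A with all $n$ policies.

Near $\mu^\star$, we have $h,V\in[\ell/2,2\ell]$ and $\hat F_j\le-\gamma_j/2$ for $j\ne0$. Moreover $\tau^\top\hat F\ge0$, by continuity when $h=0$. Hence $\sum_{j\ne0}\gamma_j\tau_j\le2\tau_0h$. This gives $\tau_j=O(T\ell)$ for $j\neq0$ and, by (4), $\dot Y=O(T\ell)$.

For $j\ne0$ we have $z_j=O(\ell)$, because $\mu_j\ge0$ has mass $x_j$. In equation (5) for $u=0$, the revision terms containing $z_0$ add up to $-\sum_{j\ne0}\tau_jz_0$. Therefore $\dot z-\epsilon^{-1}Qz=O(T\ell)$. In both cases $T\ell=O(V^k)$, so (8) gives a constant $C_2>0$ with

$$
D^+\|z\|\le-2a\|z\|/\epsilon+C_2V^k .
$$

Let $K:=\epsilon C_2/a$. Following the small-gain construction of [11], define $\Psi:=\max\{KV^k,\|z\|\}$. Consider $\mu\ne\mu^\star$ close to $\mu^\star$.

- If $\Psi=\|z\|$, then $D^+\|z\|\le-a\|z\|/\epsilon<0$.
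- If $\Psi=KV^k$, then $\ell>0$, $T>0$, and $\Delta=O(\ell^k)$. By (7), $\dot V\le-T\ell\,\big(e(\hat F)/2-O(\ell^k)\big)$, which is negative by the efficiency hypothesis.

Thus $\Psi$ is continuous, positive definite, and strictly decreasing along trajectories in a punctured neighborhood of $\mu^\star$. Its small sublevel sets in that neighborhood are positively invariant, which gives Lyapunov stability. On the limit set of a trajectory in such a sublevel set, $\Psi$ is constant. Since the limit set is invariant, it equals $\{\mu^\star\}$. ∎

### E. Proof of Theorem 3

We divide the values of $\max_up_u$ into thin slabs. In each slab, the protocol tries one candidate rule for recovering $\xi$ from payoffs.

*Construction.* A *type* consists of an ordered quadruple of distinct policies, a matrix $\Lambda\in\mathbb Q^{2\times n}$, an offset $q\in\mathbb Q^2$, and a rational $\nu\in(0,1/27]$. Enumerate all types, allowing repetitions, so that the $i$-th one has $\|\Lambda\|\le i$.

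Fix $m\ge2$ and $1\le i\le m$. Take the $i$-th type and, to simplify notation, call its policies $0,1,2,3$. Define

$$
s:=2^{-m},\qquad s_i:=s+\frac{(i-1)s}m,\qquad y:=\frac{m(p_0-s_i)}{s},
$$

$$
\alpha:=s^3+\frac{\beta(y-\frac12)}m,\qquad \hat\xi_g:=\frac{\Lambda p-s(q+16g)}{p_0}\quad(g\in\mathbb Z^2),
$$

$$
\Phi_{m,i}(p):=\beta(y)\,\beta(1-y)\prod_{u\ne0}\beta(-mp_u)\sum_{g\in\mathbb Z^2}\psi(\hat\xi_g)\,\Gamma(p,\hat\xi_g,\alpha).
$$

On the support of $\Phi_{m,i}$ we have $\max_up_u=p_0\in(s_i,s_i+s/m)\subset(s,2s)$. Different pairs $(m,i)$ therefore have disjoint supports. The points $\hat\xi_g$ are at least $8$ apart, so at most one $g$ contributes at each $p$.

Where a term is nonzero, $1/|p_j|\le16m$, and the gradients of $y$, $\alpha$, $\hat\xi_g$, and the cutoffs are $O(m/s)$. Hence $\Phi_{m,i}$ has $C^1$ norm $O(m^22^{-m})$, with a constant depending only on $n$. For large $m_0$, the map

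$$
\tau(p):=[p]_++\sum_{m\ge m_0}\sum_{i=1}^m\Phi_{m,i}(p)
$$

is thus $\delta_0$-close to BNN. By (9), it is an excess payoff protocol.

*Choice of a slab.* Fix a game, a twisted strict MSNE, and $\epsilon>0$. Apply Lemma 1 with $\bar\epsilon=\epsilon$. By (10) and $\|\hat F-p^\star\|=O(h)$, there are a rational $\Lambda$ and $\lambda\le\lambda_0$ with

$$
\|\Lambda(\hat F-p^\star)/h-\xi\|\le\delta/2\qquad\text{on }\mathcal C(\lambda).
$$

Choose a finite set $\mathcal O\subset\mathbb Q^2$ such that $\mathcal O+16\mathbb Z^2$ is $\delta/2$-dense in $\mathbb R^2$. For each $m$, select $q\in\mathcal O$ and $g\in\mathbb Z^2$ with $\|\Lambda p^\star/s-q-16g\|\le\delta/2$. Then

$$
\|\hat\xi_g-\xi\|\le\delta\qquad\text{on }\mathcal C(\lambda)\cap\{h\ge s\}. \tag{18}
$$

Since $\mathcal O$ is finite, for all large $m$ the type $((0,1,2,3),\Lambda,q,\nu)$ has an index $i\le m$.

*Invariant sets.* For this index, define

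$$
\mathcal K_m:=\Big\{\mu\in\mathcal C(\lambda):\ W\ge s_i+\frac{s}{4m},\quad \ell\le s_i+\frac{3s}{4m}\Big\}.
$$

For large $m$, (11) gives $|W-\ell|+|h-\ell|\le s/(16m)$ whenever $\ell\le2s$. Hence $\mathcal K_m$ is compact and contains the points with $z=0$, $\|\xi\|=1$, and $\ell=s_i+s/(2m)$. On $\mathcal K_m$ we have $y\in[\frac3{16},\frac{13}{16}]$ and $h,\ell\in[s,2s]$.

For large $m$, we also have $\hat F_u\le-1/m$ for $u\ne0$ and $\alpha\le\delta$. Together with (18), this shows that all cutoffs of the selected term equal one. Thus every point of $\mathcal K_m$ is $\delta$-steered. It remains to check the two new constraints using (12).

- Where $W=s_i+s/(4m)$, we have $y\le\frac5{16}$ and $\alpha=s^3$. Thus $D^+W\ge c\,\epsilon^{k-1}s^{k+2}-4s^5$, which is positive for large $m$.
- Where $\ell=s_i+3s/(4m)$, we have $y\ge\frac{11}{16}$ and $\alpha\ge1/m$. Thus $\dot\ell\le8Cs^3-s^2/m$, which is negative for large $m$.

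Therefore $\mathcal K_m$ is positively invariant for all large $m$. These sets do not contain $\mu^\star$, and they shrink to $\mu^\star$ as $m\to\infty$. ∎

### F. Proof of Theorem 4

Apply Lemma 1 with $k=2$ and $\bar\epsilon=1$. Let $\bar\gamma:=\max_j\gamma_j$ and $\bar W(\epsilon):=2\bar\gamma\,b(\epsilon)$. For $h>0$, define

$$
\underline\epsilon(h):=\inf\big(\{\epsilon\in(0,1]:4\bar W(\epsilon)\ge h\}\cup\{1\}\big).
$$

This function is nondecreasing, and it is positive because $b(\epsilon)\to0$. With $c_0:=\min\{\delta,c/16\}$ and a parameter $\lambda>0$, set

$$
\alpha(h):=c_0\int_0^h(h-t)\,\underline\epsilon(t)\,dt+\frac\delta2\,\beta\Big(\frac h{4\lambda}\Big),\qquad h\in(0,1].
$$

Then $\alpha$ is $C^1$, $0<\alpha\le\delta$, and $h|\alpha'(h)|$ is bounded independently of $\lambda$.

Use the protocol (17). First choose $\varrho$ so that it is $\delta_0$-close to BNN for every $\lambda$. Then choose $\lambda<\min\{\lambda_0,\delta/(8C)\}$ so small that every point of $\mathcal C:=\mathcal C(\lambda)$ is $\delta$-steered. This is possible by (10).

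Where $\ell=\lambda$, we have $h\ge\lambda/2$ and hence $\alpha(h)\ge\delta/2$. By (12),

$$
\dot\ell\le C\lambda^3-\delta\lambda^2/8<0 .
$$

Thus $\mathcal C$ is positively invariant for every $\epsilon\le1$.

Choose $\epsilon_0\le1$ such that $\bar W(\epsilon)\le\lambda/16$ for all $\epsilon<\epsilon_0$. Fix such an $\epsilon$ and consider a point of $\mathcal C$ with $W\le\bar W(\epsilon)$. By (11), $h\le4\bar W(\epsilon)\le\lambda/4$. The second term of $\alpha(h)$ therefore vanishes, and $\underline\epsilon(h)\le\epsilon$. Hence

$$
\alpha(h)h^2\le c_0\epsilon h^4/2\le c\,\epsilon\ell^4/2 .
$$

By (11) and (12),

$$
D^+W\ge c\,\epsilon\ell^4/2\ge c\,\epsilon W^4/32>0 .
$$

Every trajectory in $\mathcal C$ thus satisfies $W\ge\bar W(\epsilon)$ from some finite time on. From then on,

$$
\|\mu-\mu^\star\|_1\ge\sum_{j\ne0}x_j\ge\frac{\ell}{\bar\gamma}\ge\frac W{2\bar\gamma}\ge b(\epsilon).
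$$

Finally, if $n=4$, then $X_0=X$. The points at which all inequalities defining $\mathcal C$ are strict then form a nonempty open subset of $X$. ∎
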